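\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bs}{\boldsymbol}
\newcommand{\wsub}{\succeq_{\rm w}}
\newcommand{\wsup}{\stackrel{\rm w}{\succeq}}
\newcommand{\fsub}{\succeq_{\rm wf}}
\newcommand{\fsup}{\stackrel{\rm wf}{\succeq}}
\newcommand{\Fre}{\textup{Fr\'e}}

\title{A cancellation argument for $f$-majorization with applications to extreme order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bashkar, Torabi, Dolati and Belzunce compared, in the reversed hazard rate order, the maxima of two samples of independent Fr\'echet variables with common location and shape. Their hypotheses are weak $f$-majorization of the scale parameters and a convexity condition on the strictly monotone function $f$. We prove all four cases of this theorem by a short induction that cancels one parameter at a time. The proof uses no Schur-convexity and quotes no result on majorization. It does not need $f^{-1}$ to be differentiable, and it also gives the likelihood ratio order. The same argument proves five of their six other theorems, under their hypotheses and their support convention. The sixth, on maxima in the scale model, is false as stated. We give a counterexample and prove it under a stronger concavity assumption.
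\end{abstract}

\section{Introduction}

The lifetime of a parallel system is the largest of its component lifetimes, and that of a series system is the smallest. Since the work of Pledger and Proschan \cite{pp}, majorization has been the usual way to describe how heterogeneity of the components affects these two statistics. The scale model is treated in \cite{kfk}, Fr\'echet components in \cite{gpk}, and components joined by an Archimedean copula in \cite{lf}, \cite{fll} and, recently, \cite{aho}.

Bashkar et al.\ \cite{btdb} compare parameter vectors after applying a function $f$ to each coordinate, and call the resulting order $f$-majorization. We take as their main theorem the principal application of this order, \cite[Theorem 3.1]{btdb}, which compares the maxima of independent Fr\'echet variables that differ only in scale. Theirs is the only proof of it that we know. It treats the reversed hazard rate as a function of $n$ parameters and then uses three results: their Lemma 2.6, the description of the functions that preserve weak majorization \cite[Theorem 3.A.8]{moa}, and the Schur-convexity of sums of convex functions \cite[Proposition 3.C.1]{moa}. Behind the last two lie the passage from weak to ordinary majorization through an intermediate vector, and the decomposition of a majorization into a chain of transfers.

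The proof given here needs none of these. A maximum of such Fr\'echet variables is again Fr\'echet, so the theorem is an inequality between two finite sums. If the sums cannot be compared term by term, then some entry of one vector lies between two adjacent entries of the other. The definition of convexity lets us cancel that entry, and the same problem remains with $n-1$ terms. The four cases of the theorem differ only by changes of sign.

The ingredients have a history. The closure of the Fr\'echet family under maxima is standard. The inequality between the sums is due to Tomi\'c \cite{tomic} and Weyl \cite{weyl}, and we prove it in full. Its usual short proof combines slopes of the convex function with Abel summation (see \cite{np}); our induction uses neither. The cancellation step is a transfer in the sense of Hardy, Littlewood and P\'olya \cite{hlp}, and a similar merging of two entries occurs in inductive proofs of Horn's theorem on the diagonal of a symmetric matrix \cite{cl}. What keeps the induction short is that only one of the two vectors has to remain sorted. Islam and Gupta \cite{ig} also avoid Schur-convexity calculations, in a proportional hazards model, but they do so by quoting preservation theorems from \cite{moa}.

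Section 2 contains the definitions and the cancellation lemma. The main theorem is proved at the start of Section 3.1 and depends only on that lemma. The rest of Section 3 applies the lemma to the other six theorems of \cite{btdb}, one of which has to be corrected. Section 4 concludes.

The words increasing and decreasing are used in the weak sense. We write $X_{1:n}$ and $X_{n:n}$ for the minimum and the maximum of $X_1,\dots,X_n$, and a star marks quantities that belong to the second sample. Alternatives in parentheses are to be read together.

\section{Preliminaries on majorization and a cancellation lemma}

We first fix the stochastic orders and the majorization orders to be used.

\begin{definition}
Let $X$ and $Y$ have distribution functions $F_X$ and $F_Y$. We write
\begin{itemize}
\item[(i)] $X\le_{\rm st}Y$ if $F_X\ge F_Y$;
\item[(ii)] $X\le_{\rm hr}Y$ if the hazard rate of $X$ is everywhere at least that of $Y$;
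\item[(iii)] $X\le_{\rm rh}Y$ if $F_Y/F_X$ is increasing, which for a common support means that the reversed hazard rates satisfy $F_X'/F_X\le F_Y'/F_Y$;
\item[(iv)] $X\le_{\rm lr}Y$ if the ratio of densities $F_Y'/F_X'$ is increasing;
\item[(v)] $X\le_{\rm disp}Y$ if $F_Y^{-1}-F_X^{-1}$ is increasing on $(0,1)$.
\end{itemize}
\end{definition}

\begin{definition}
For $\bs a,\bs b\in\mathbb R^n$ we write
\begin{itemize}
\item[(i)] $\bs a\wsub\bs b$ if, for each $k$, the sum of the $k$ largest entries of $\bs a$ is at least the corresponding sum for $\bs b$;
\item[(ii)] $\bs a\wsup\bs b$ if, for each $k$, the sum of the $k$ smallest entries of $\bs a$ is at most the corresponding sum for $\bs b$; equivalently, $-\bs a\wsub-\bs b$;
\item[(iii)] $\bs a\fsub\bs b$ if $f(\bs a)\wsub f(\bs b)$, and $\bs a\fsup\bs b$ if $f(\bs a)\wsup f(\bs b)$, where the real function $f$ acts on each coordinate.
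\end{itemize}
\end{definition}

The next lemma is the Tomi\'c--Weyl inequality, proved by cancellation.

\begin{lemma}\label{lem}
Let $h$ be a real function on an interval $I$, let $\bs a,\bs b\in I^n$, and put $\Delta=\sum_i h(a_i)-\sum_i h(b_i)$.
\begin{itemize}
\item[\rm(i)] If $\bs a\wsub\bs b$, then $\Delta\ge0$ for increasing convex $h$, and $\Delta\le0$ for decreasing concave $h$.
\item[\rm(ii)] If $\bs a\wsup\bs b$, then $\Delta\ge0$ for decreasing convex $h$, and $\Delta\le0$ for increasing concave $h$.
\end{itemize}
\end{lemma}

\begin{proof}
Replacing $h$ by $-h$ exchanges the two claims in each part, and replacing $\bs a,\bs b,h(t)$ by $-\bs a,-\bs b,h(-t)$ exchanges the parts. So let $h$ be increasing and convex, and let $\bs a\wsub\bs b$. After sorting both vectors decreasingly,
\begin{equation}\label{hyp}
b_1\ge\dots\ge b_n,\qquad D_j:=\sum_{i\le j}(a_i-b_i)\ge0\quad(j=1,\dots,n).
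\end{equation}
We show by induction on $n$ that \eqref{hyp} implies $\Delta\ge0$, whether or not $\bs a$ is sorted.

If $a_i\ge b_i$ for all $i$, as is the case when $n=1$, then $\Delta\ge 0$ because $h$ is increasing. Otherwise let $k$ be the first index with $a_k<b_k$. Then $k\ge2$ and $a_k<b_k\le b_{k-1}\le a_{k-1}$. Write $b_k=\theta a_{k-1}+(1-\theta)a_k$ with $0<\theta\le1$, and put
\[
c=a_{k-1}+a_k-b_k=(1-\theta)a_{k-1}+\theta a_k\in I.
\]
Adding the two convexity inequalities gives
\[
h(c)\le h(a_{k-1})+h(a_k)-h(b_k).
\]
Thus $\Delta$ does not increase if we replace the pair $a_{k-1},a_k$ by the single entry $c$ and delete $b_k$. This operation just removes $D_{k-1}$ from the list $D_1,\dots,D_n$. The shorter vectors therefore satisfy \eqref{hyp}, and the induction hypothesis applies.
\end{proof}

\section{Applications to extreme order statistics}

In each model below, the distribution of the extreme depends on the parameters through a sum to which Lemma \ref{lem} applies.

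\subsection{Comparison of maxima for the Fr\'echet distribution}

For $\mu\in\mathbb R$ and $\lambda,\alpha>0$, let $\Fre(\mu,\lambda,\alpha)$ be the law with distribution function $\exp\{-\lambda^\alpha(x-\mu)^{-\alpha}\}$, $x>\mu$. When $f$ is strictly monotone, its inverse $f^{-1}$ is considered on an interval containing all the $f(\lambda_i)$ and $f(\lambda_i^*)$. It is positive there, and monotone in the same direction as $f$.

We now prove the main theorem. The special case in its last sentence is exactly \cite[Theorem 3.1]{btdb}.

\begin{theorem}\label{main}
Let $X_i\sim\Fre(\mu,\lambda_i,\alpha)$ and $X_i^*\sim\Fre(\mu,\lambda_i^*,\alpha)$, $i=1,\dots,n$, be two samples of independent variables. Let $f$ be strictly decreasing (increasing), and put $h=(f^{-1})^\alpha$. Suppose that either
\begin{itemize}
\item[\rm(i)] $h$ is convex (concave) and $\bs\lambda\fsup\bs\lambda^*$, or
\item[\rm(ii)] $h$ is concave (convex) and $\bs\lambda^*\fsub\bs\lambda$.
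\end{itemize}
Then $X_{n:n}\ge_{\rm rh}(\le_{\rm rh})\,X^*_{n:n}$, and the same holds in the likelihood ratio order. In particular, the reversed hazard rate comparison holds if the condition on $h$ is replaced by the condition that $(f^{-1})'(f^{-1})^{\alpha-1}$ be increasing (decreasing) in {\rm(i)}, or decreasing (increasing) in {\rm(ii)}.
\end{theorem}

\begin{proof}
Put $S=\sum_i\lambda_i^\alpha=\sum_i h(f(\lambda_i))$, and define $S^*$ likewise. By independence, $P(X_{n:n}\le x)=\exp\{-S(x-\mu)^{-\alpha}\}$ for $x>\mu$. Hence
\begin{equation}\label{ratio}
\frac{P(X_{n:n}\le x)}{P(X^*_{n:n}\le x)}=\exp\{-(S-S^*)(x-\mu)^{-\alpha}\},
\end{equation}
and the ratio of the densities is $S/S^*$ times this function. Both ratios are increasing (decreasing) exactly when $S\ge(\le)\,S^*$.

Since $h$ is decreasing (increasing), this inequality follows from Lemma \ref{lem}. In case (i), use part (ii) of the lemma with $\bs a=f(\bs\lambda)$ and $\bs b=f(\bs\lambda^*)$. In case (ii), use part (i) with $\bs a=f(\bs\lambda^*)$ and $\bs b=f(\bs\lambda)$. The last sentence follows from $h'=\alpha(f^{-1})'(f^{-1})^{\alpha-1}$.
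\end{proof}

Conversely, let $h$ be positive, continuous and strictly monotone, and take $\alpha=1$ and $f=h^{-1}$. By \eqref{ratio}, Theorem \ref{main} gives back Lemma \ref{lem} for this $h$. So every proof of the theorem also proves that inequality.

The choices $f(t)=1/t$ and $f(t)=t$ give $h(t)=t^{-\alpha}$ and $h(t)=t^\alpha$, and we recover Corollaries 3.2 and 3.3 of \cite{btdb}.

\begin{corollary}
For the samples of Theorem \ref{main}:
\begin{itemize}
\item[\rm(i)] if $(1/\lambda_1,\dots,1/\lambda_n)\wsup(1/\lambda_1^*,\dots,1/\lambda_n^*)$, then $X_{n:n}\ge_{\rm rh}X^*_{n:n}$;
\item[\rm(ii)] if $\alpha\ge1$ and $\bs\lambda\wsub\bs\lambda^*$, then $X_{n:n}\ge_{\rm rh}X^*_{n:n}$;
\item[\rm(iii)] if $\alpha\le1$ and $\bs\lambda\wsup\bs\lambda^*$, then $X_{n:n}\le_{\rm rh}X^*_{n:n}$.
\end{itemize}
\end{corollary}

Next we let the locations vary, as in \cite[Theorem 3.4]{btdb}.

\begin{theorem}
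Let $X_i\sim\Fre(\mu_i,\lambda,\alpha)$ and $X_i^*\sim\Fre(\mu_i^*,\lambda,\alpha)$ be two samples of $n$ independent variables. If $\bs\mu\wsub\bs\mu^*$, then $X_{n:n}\ge_{\rm rh}X^*_{n:n}$.
\end{theorem}

\begin{proof}
We have $\max_i\mu_i^*\le\max_i\mu_i$, and the distribution function of $X_{n:n}$ vanishes up to $\max_i\mu_i$. It is therefore enough to compare the reversed hazard rates at $x>\max_i\mu_i$. That of $X_{n:n}$ is $\alpha\lambda^\alpha\sum_i(x-\mu_i)^{-\alpha-1}$. Apply Lemma \ref{lem}(i) to $h(t)=(x-t)^{-\alpha-1}$, which is increasing and convex on $(-\infty,x)$.
\end{proof}

\subsection{Comparison of extremes for the scale model}

In this subsection and the next, $G$ is an absolutely continuous distribution function with $G(0)=0$ and $0<G<1$ on $(0,\infty)$. This agrees with the support convention of \cite[Definition 2.1]{btdb}. We write $g$ for the density, $r=g/(1-G)$ and $\tilde r=g/G$. In the scale model the $X_i$ are independent with distribution functions $G(\lambda_ix)$, $\lambda_i>0$, and the $X_i^*$ are defined in the same way from $\bs\lambda^*$. The first result is \cite[Theorem 3.5]{btdb}.

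\begin{theorem}
In the scale model, let $r$ be differentiable, $xr(x)$ increasing and $x^2r'(x)$ decreasing (increasing). If $\bs\lambda\wsup(\wsub)\,\bs\lambda^*$, then
\begin{itemize}
\item[\rm(i)] $X_{1:n}\ge_{\rm hr}(\le_{\rm hr})\,X^*_{1:n}$;
\item[\rm(ii)] $X_{1:n}\ge_{\rm disp}(\le_{\rm disp})\,X^*_{1:n}$, provided that $r$ is decreasing.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $h(t)=tr(t)$ and $m(t)=t^2r'(t)$. For $0<u<v$,
\[
h'(v)-h'(u)=\int_u^v\frac{m(t)-m(u)}{t^2}\,dt+\frac{m(v)-m(u)}{v},
\]
so the increasing function $h$ is concave (convex). The hazard rate of $X_{1:n}$ is $x^{-1}\sum_i h(\lambda_ix)$, and Lemma \ref{lem} applies.

(ii) This step is a known implication \cite{bk}, whose proof we include. Let $\rho_1\ge\rho_2$ be the hazard rates of the two minima, numbered according to (i). They are continuous and decreasing, and they are positive because their integrals diverge at infinity. Let $Q_j$ be the inverse of $x\mapsto\int_0^x\rho_j$. Then $Q_1\le Q_2$, so
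\[
Q_1'=\frac1{\rho_1(Q_1)}\le\frac1{\rho_1(Q_2)}\le\frac1{\rho_2(Q_2)}=Q_2'.
\]
The quantile functions are $p\mapsto Q_j(-\log(1-p))$, which proves the claim.
\end{proof}

Theorem 3.6 of \cite{btdb} asserts that $\bs\lambda\fsup\bs\lambda^*$ implies $X_{n:n}\ge_{\rm st}X^*_{n:n}$ whenever $f$ is strictly increasing and $(f^{-1})'(y)\,\tilde r(f^{-1}(y))$ is decreasing. These hypotheses are not sufficient.

\begin{example}
Let $G(x)=1-e^{-x}$ and $f=\log G$. Since $f'=\tilde r$, the function $(f^{-1})'(y)\,\tilde r(f^{-1}(y))$ is identically $1$. It is thus decreasing in the weak sense, which is also the convention of \cite{btdb}. Take $\bs\lambda=(\log\frac32,\log4)$ and $\bs\lambda^*=(\log2,\log2)$. Then
\[
f(\bs\lambda)=(\log\tfrac13,\log\tfrac34)\wsup(\log\tfrac12,\log\tfrac12)=f(\bs\lambda^*).
\]
However,
\[
\lim_{x\downarrow0}\frac{P(X_{2:2}\le x)}{P(X^*_{2:2}\le x)}
=\frac{\lambda_1\lambda_2}{\lambda_1^*\lambda_2^*}=\frac{\log(9/4)}{\log2}>1,
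\]
so $X_{2:2}\ge_{\rm st}X^*_{2:2}$ fails.
\end{example}

The hypothesis in \cite{btdb} says that $y\mapsto\log G(xf^{-1}(y))$ is concave for $x=1$, whereas the proof there uses this for every $x>0$. With the stronger assumption the conclusion is true.

\begin{theorem}
In the scale model, let $f$ be strictly increasing, and let $y\mapsto\log G(xf^{-1}(y))$ be concave for every $x>0$. If $\bs\lambda\fsup\bs\lambda^*$, then $X_{n:n}\ge_{\rm st}X^*_{n:n}$.
\end{theorem}

\begin{proof}
Fix $x>0$. The function $h(y)=\log G(xf^{-1}(y))$ is increasing and concave, and $\log P(X_{n:n}\le x)=\sum_i h(f(\lambda_i))$. Apply Lemma \ref{lem}(ii).
\end{proof}

For $f=\log$ on $(0,\infty)$, a change of $x$ only translates $h$, so the two hypotheses coincide. This case, which is due to \cite{kfk}, is not affected by the example.

\subsection{Comparison of minima for the exponentiated scale model}

For $\alpha,\lambda>0$, let ${\rm ES}(\alpha,\lambda)$ be the law with distribution function $G(\lambda x)^\alpha$. The following results are Theorems 3.7 and 3.9 of \cite{btdb}. The shapes vary in the first and the scales in the second.

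\begin{theorem}
Let $X_i\sim{\rm ES}(\alpha_i,\lambda)$ and $X_i^*\sim{\rm ES}(\alpha_i^*,\lambda)$ be two samples of $n$ independent variables. If $\bs\alpha\wsup\bs\alpha^*$, then $X_{1:n}\le_{\rm hr}X^*_{1:n}$.
\end{theorem}

\begin{proof}
Fix $x>0$, and put $c=-\log G(\lambda x)>0$ and $h(t)=t/(e^t-1)$. The hazard rate of $X_{1:n}$ at $x$ is $c^{-1}\lambda\tilde r(\lambda x)\sum_i h(c\alpha_i)$. For $t>0$,
\[
e^{-t}(e^t-1)^3h''(t)=(t-2)e^t+t+2=\sum_{k\ge3}\frac{(k-2)t^k}{k!}>0.
\]
So $h$ is convex. It tends to $0$ at infinity and is therefore decreasing. Apply Lemma \ref{lem}(ii).
\end{proof}

\begin{theorem}
Let $X_i\sim{\rm ES}(\alpha,\lambda_i)$ and $X_i^*\sim{\rm ES}(\alpha,\lambda_i^*)$ be two samples of $n$ independent variables. If $q=\alpha\tilde r\,G^\alpha/(1-G^\alpha)$ is decreasing (increasing) and $\bs\lambda\wsup(\wsub)\,\bs\lambda^*$, then $X_{1:n}\ge_{\rm st}(\le_{\rm st})\,X^*_{1:n}$.
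\end{theorem}

\begin{proof}
The function $h(t)=-\log(1-G(t)^\alpha)=\int_0^tq$ is increasing and concave (convex), and $P(X_{1:n}>x)=\exp\{-\sum_i h(\lambda_ix)\}$. Apply Lemma \ref{lem}.
\end{proof}

\subsection{Samples joined by an Archimedean copula}

An Archimedean copula has the form $C(\bs u)=\phi(\sum_i\psi(u_i))$. Its generator $\phi:[0,\infty]\to[0,1]$ is continuous and decreasing, is strictly decreasing where positive, and has $\phi(0)=1$ and $\phi(\infty)=0$. The pseudo-inverse $\psi$ satisfies $\phi(\psi(u))=u$ on $[0,1]$. We write $\bs X\sim{\rm ES}(\bs\alpha,\lambda,\phi)$ if $\bs X$ has this copula and $X_i$ has distribution function $G(\lambda x)^{\alpha_i}$. Here $G$ may be any distribution function.

The last result is \cite[Theorem 3.12]{btdb}, whose case $\lambda=1$ is due to \cite{fll}. Our proof takes no derivatives. Its first step is the known comparison of copulas in \cite[Lemma A.1]{lf}.

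\begin{theorem}
Let $\bs X\sim{\rm ES}(\bs\alpha,\lambda,\phi_1)$ and $\bs X^*\sim{\rm ES}(\bs\alpha^*,\lambda,\phi_2)$.
\begin{itemize}
\item[\rm(i)] If one of $\phi_1,\phi_2$ is log-convex, $\psi_2\circ\phi_1$ is super-additive and $\bs\alpha\wsub\bs\alpha^*$, then $X_{n:n}\ge_{\rm st}X^*_{n:n}$.
\item[\rm(ii)] If one of $\phi_1,\phi_2$ is log-concave, $\psi_1\circ\phi_2$ is super-additive and $\bs\alpha\wsup\bs\alpha^*$, then $X_{n:n}\le_{\rm st}X^*_{n:n}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $C_1,C_2$ be the two copulas. Fix $x$, and put $p=G(\lambda x)$, $u_i=p^{\alpha_i}$ and $u_i^*=p^{\alpha_i^*}$. The distribution functions of the maxima at $x$ are $C_1(\bs u)$ and $C_2(\bs u^*)$. They agree if $p$ is $0$ or $1$, so let $0<p<1$.

(i) Super-additivity gives $\psi_2(C_1(\bs v))\ge\sum_i\psi_2(v_i)$ for $\bs v\in(0,1]^n$. Applying $\phi_2$, we get $C_1\le C_2$. Let $\phi_j$ be the log-convex generator. The function $h(t)=\psi_j(p^t)$, $t\ge 0$, is the inverse of $(\log\phi_j)/\log p$, which is strictly increasing and concave on $\{\phi_j>0\}$. Hence $h$ is increasing and convex, and Lemma \ref{lem}(i) gives $\sum_i\psi_j(u_i)\ge\sum_i\psi_j(u_i^*)$. Therefore
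\begin{equation}\label{chain}
C_1(\bs u)\le C_j(\bs u)\le C_j(\bs u^*)\le C_2(\bs u^*).
\end{equation}

(ii) Exchanging the indices in the first step gives $C_2\le C_1$. For the log-concave generator $\phi_j$, the function $h$ is increasing and concave, so Lemma \ref{lem}(ii) gives $\sum_i\psi_j(u_i)\le\sum_i\psi_j(u_i^*)$. All three inequalities in \eqref{chain} are reversed.
\end{proof}

\section{Conclusions}

The $f$-majorization theorem of \cite{btdb} for Fr\'echet maxima follows from the identity \eqref{ratio} and an induction that uses only monotonicity and the definition of convexity. The same induction replaces the Schur-convexity arguments in five further theorems of that paper. The remaining theorem, on maxima in the scale model, fails as stated and holds when its concavity condition is imposed at every time point.

\end{document}
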